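# Optimal mistake bounds for reinforcement learning in deterministic Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online reinforcement learning in a discounted deterministic domain of dimension $n$, with Lipschitz rewards and $\beta$-Lipschitz dynamics. Bernstein and Shimkin (2010) bounded the number of time steps at which a learner is not $\epsilon$-optimal in this model. We give a nearest-neighbor algorithm with a smaller bound, together with lower bounds that apply to every algorithm. For every $n\ge2$, $\beta\ge1$ and discount factor $\gamma$, the minimax number of mistakes is of order exactly $\epsilon^{-n}$, $(\epsilon^{-1}\ln(1/\epsilon))^n$ or $\epsilon^{-n\ln\beta/\ln(1/\gamma)}$, according as $\gamma\beta$ is below, equal to, or above one. We also improve the dependence on the horizon $H=1/(1-\gamma)$. For fixed $\beta>1$, the earlier bound is reduced by a factor $H^{\Omega(nH)}$, and the new bound is optimal up to a factor $H^{1+1/(n+1)}$. For $\beta=1$, it is optimal up to logarithms of $H$ when there are at least $H$ actions.

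**Keywords** Reinforcement learning · Mistake bounds · Lipschitz dynamics · Minimax lower bounds

## 1 Introduction

An agent that controls an unknown Markov Decision Process (MDP) must spend some of its time acting badly in order to learn. A standard measure of this cost is the *mistake count*, or sample complexity of exploration (Kakade 2003): the number of time steps from which the agent's return falls more than $\epsilon$ below the optimum. For finite MDPs, polynomial guarantees go back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Lower bounds appear in Kakade (2003), Strehl et al. (2009) and Lattimore and Hutter (2012).

Work on continuous state spaces that bears on our problem falls into three groups. The first bounds the cost of exploration through a covering number (Kakade et al. 2003; Pazis and Parr 2013, 2016). These results allow stochastic transitions, and they multiply the covering number by at least the effective horizon.

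The second group studies regret in episodic problems. It includes the adaptive discretization of Sinclair et al. (2021) and, for deterministic systems, the nearest-neighbor method of Yang et al. (2019). The lower bound of Yang et al. uses states so far apart that continuity imposes no constraint. Maran et al. (2024) show that expanding dynamics can force a cost exponential in the episode length.

The third group assumes a batch of data or a simulator. Tang et al. (2020) compute value bounds from a batch by Lipschitz value iteration. Belomestny (2026) determines, up to constants in the exponent, the number of simulator calls needed to estimate one optimal value under 1-Lipschitz dynamics. Neither of the last two groups counts mistakes along a single trajectory.

The closest earlier result is the main theorem of Bernstein and Shimkin (2010). For deterministic Lipschitz domains with rewards in $[0,1]$, their ARL algorithm makes at most

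$$
|\Phi_\epsilon|\,|\mathbb A|\,(\mathcal N+1)\,H\ln\frac{2H}{\epsilon} \tag{1}
$$

mistakes. Here $\mathbb A$ is the action set, $\mathcal N$ is a splitting threshold, and $\Phi_\epsilon$ is a cover of the state space by kernels of diameter at most $\Delta_\epsilon$. This diameter is chosen so that the error of a single Bellman backup is of order $\epsilon/H$.

We improve both the resolution and the multiplier in (1), and we prove lower bounds for the same model. To our knowledge, these are the first bounds on its mistake count that match up to a factor independent of $\epsilon$. The upper bound rests on two ideas. First, our value estimate is optimistic only far from the samples, and pessimistic near them. The approximation error is then paid once, rather than at every backup. Second, we do not charge a full horizon of mistakes to each new sample. We charge the decrease that the sample causes in the estimate, and we amortize these decreases over nearby states.

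Sections 2 and 3 contain the model and some definitions. Section 4 describes the algorithm, and Sect. 5 states the results. The upper bound is proved in Sect. 6, and the lower bounds and minimax rates in Sect. 7. Section 8 lists what remains open.

## 2 Model and performance metric

A deterministic MDP consists of a metric space $(\mathbb X,d)$ of states, a finite action set $\mathbb A$ with $|\mathbb A|\ge2$, a transition function $f:\mathbb X\times\mathbb A\to\mathbb X$, a reward function $r:\mathbb X\times\mathbb A\to[0,1]$, and an initial state $x_0$. At time $t$ the agent picks $a_t$ and observes $r_t=r(x_t,a_t)$ and $x_{t+1}=f(x_t,a_t)$. There are no resets.

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. The optimal value function and action-value function satisfy

$$
V(x)=\max_aQ(x,a),\qquad Q(x,a)=r(x,a)+\gamma V(f(x,a)).
$$

We use the continuity assumption of Bernstein and Shimkin.

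**Assumption 1** There are constants $\alpha,\beta>0$ such that, for every $a$, the function $r(\cdot,a)$ is $\alpha$-Lipschitz and $f(\cdot,a)$ is $\beta$-Lipschitz.

Let $P(z)$ be the largest number of states reachable from $x_0$ whose pairwise distances all exceed $z$.

**Assumption 2** There are constants $D>0$ and $n>1$ such that $P(z)\le(D/z)^n$ for $0<z\le D$.

In particular, $P(z)=1$ for $z\ge D$. By comparison of volumes, Assumption 2 holds whenever $\mathbb X$ is a subset of $\mathbb R^n$ of diameter at most $D/3$, in any norm. The agent knows $(\mathbb X,d)$ and all the constants, but not $f$ or $r$.

Let $J_t=\sum_{k\ge0}\gamma^kr_{t+k}$. The *policy-mistake count* and the *action-mistake count* are

$$
\mathrm{PMC}(\epsilon)=\sum_{t\ge0}\mathbb I\{J_t<V(x_t)-\epsilon\},\qquad
\mathrm{AMC}(\epsilon)=\sum_{t\ge0}\mathbb I\{Q(x_t,a_t)<V(x_t)-\epsilon\}.
$$

Since $J_t\le Q(x_t,a_t)$, we have $\mathrm{AMC}\le\mathrm{PMC}$. For a randomized algorithm, both counts are evaluated on the realized trajectory. Throughout, $0<\epsilon<H$.

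**Definition 1** (Minimax Mistake Bound) $B^*(\epsilon)$ is the least $B$ for which some algorithm, possibly randomized, achieves $\mathrm{PMC}(\epsilon)\le B$ with probability greater than $1/2$ on every MDP satisfying Assumptions 1 and 2.

## 3 Preliminaries

### 3.1 The critical resolution

Write $S_k=1+\beta+\dots+\beta^k$ and $S_{-1}=0$, and define

$$
G(z)=\sum_{k\ge0}\gamma^k\min\{1,\alpha zS_k\}.
$$

This is the natural bound on the change in the return of a fixed action sequence when the state is displaced by $z$ before every step. The function $G$ is continuous and increases strictly from $0$ to $H$ on $[0,1/\alpha]$.

**Definition 2** (Critical Resolution) $\delta(\epsilon)$ is the solution of $G(2\delta)=\epsilon$.

### 3.2 A finite slope at every resolution

When $\gamma\beta\ge1$, the value function need not be Lipschitz. A finite slope nevertheless suffices above a given resolution. Fix $\delta>0$ with $2\alpha\delta<1$, and set

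$$
E=G(2\delta),\qquad L=\frac{E}{2H\delta},\qquad
\Psi(e)=\sum_{k\ge0}\gamma^k\min\{1,\alpha(\beta^ke+2\delta S_{k-1})\}\quad(e\ge0).
\tag{2}
$$

The function $\Psi$ is nondecreasing. The identity $S_k=S_{k-1}+\beta^k$ gives

$$
\Psi(e)=\min\{1,\alpha e\}+\gamma\Psi(\beta e+2\delta),\qquad \Psi(2\delta)=E. \tag{3}
$$

The next lemma is proved in Sect. 6.1.

**Lemma 1** *We have $L\ge\alpha$. Moreover, $\Psi(e+u)\le\Psi(e)+Lu$ for all $e\ge2\delta$ and $u\ge0$.*

## 4 The RNL algorithm

The Robust Nearest-neighbor Learning (RNL) algorithm keeps a set $\mathcal D_t$ of past time indices. For each $i\in\mathcal D_t$ it stores the sample $(x_i,a_i,r_i,x_{i+1})$.

Write $u_+=\max\{u,0\}$. For $q\in[0,H]^{\mathcal D_t}$ and $h\ge0$, let

$$
F_h[q](x,a)=\min\Big\{H,\ \min_{j\in\mathcal D_t:\,a_j=a}\big[q_j+L\,(d(x,x_j)-h)_+\big]\Big\}.
$$

**Definition 3** The *robust DP operator* at time $t$ is

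$$
(\mathcal T_tq)_i=(r_i-\alpha\delta)_++\gamma\max_aF_{(1+\beta)\delta}[q](x_{i+1},a),\qquad i\in\mathcal D_t.
$$

Its fixed point is denoted by $q^t$. We set $U_t(x,a)=F_\delta[q^t](x,a)$ and $U_t(x)=\max_aU_t(x,a)$.

**Algorithm 1** (RNL with resolution $\delta$)

1. At times $0,\dots,|\mathbb A|-1$, play each action once and store the samples.
2. At each time $t\ge t_0:=|\mathbb A|$:
   - Play an action $a_t$ that maximizes $U_t(x_t,\cdot)$.
   - Compute $\rho_t=\min\{d(x_t,x_j):j\in\mathcal D_t,\ a_j=a_t\}$.
   - If $\rho_t>\delta$, store the new sample and recompute the fixed point.

A time $t\ge t_0$ with $\rho_t>\delta$ is called an *update time*. The fixed point has finitely many coordinates, and its computation involves no optimization over $\mathbb X$.

Nearest-neighbor upper envelopes come from earlier work (Pazis and Parr 2013; Yang et al. 2019; Tang et al. 2020). So do bonuses that vanish near a sample (Pazis and Parr 2016) and scale-dependent slopes (Gottesman et al. 2021). What is specific to RNL is the slope (2) and the use of a larger radius for planning than for acting.

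The following two lemmas are proved in Sect. 6.2.

**Lemma 2** *For $t\ge t_0$, the operator $\mathcal T_t$ has a unique fixed point. The function $U_t$ takes values in $[0,H]$, is $L$-Lipschitz, and satisfies $U_{t+1}\le U_t$.*

**Lemma 3** *For all $t\ge t_0$ and $x\in\mathbb X$, we have $U_t(x)\ge V(x)-E$.*

## 5 Main results

We begin with the upper bound, which holds for every $\beta>0$.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $\eta\in(0,1]$. Run RNL with $\delta=\delta(\epsilon/(1+\eta))$, and put $N=(D/\delta)^n$. Then*

$$
\mathrm{PMC}(\epsilon)\le
\frac{|\mathbb A|N}{\eta}\left[\frac{2+\gamma\beta}{n-1}+24\Big(\frac{H}{|\mathbb A|}\Big)^{\frac1{n+1}}\right]
+|\mathbb A|+\frac{5H}{\eta}\log_2\frac{4H}{\eta\epsilon}.
$$

*Remark* RNL does not use $D$ or $n$, and the proof applies Assumption 2 only to visited states. Theorem 1 is therefore also a posterior bound: it holds for any pair $(D,n)$ that fits the realized trajectory.

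For $\beta>1$, the critical resolution is necessary, even on a cube and even for action mistakes.

**Theorem 2** *Let $n\ge2$ be an integer, $\beta>1$ and $\alpha D\ge6$. Put $c_\beta=(\beta-1)^2/(75\beta^4)$, and suppose that $\delta(\epsilon)\le c_\beta D$. Let $\mathbb X$ be a cube of side $D/3$ in $\mathbb R^n$ with the maximum norm. For every algorithm there is an MDP on $\mathbb X$, satisfying Assumptions 1 and 2, on which with probability at least $1/2$*

$$
\mathrm{AMC}(\epsilon)\ge\frac{|\mathbb A|}{4}\Big(\frac{c_\beta D}{\delta(\epsilon)}\Big)^n.
$$

A different construction covers $\beta=1$.

**Theorem 3** *Let $n>1$ and $\beta\ge1$, and let $\epsilon$ be sufficiently small in terms of $n$, $\gamma$ and a lower bound on $\alpha D$. For every algorithm there is an MDP, satisfying Assumptions 1 and 2, on which with probability at least $1/2$*

$$
\mathrm{PMC}(\epsilon)\ge c_n|\mathbb A|\Big(\frac{\alpha DH^2}{\epsilon\,(1+\ln H)}\Big)^n,
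$$

*where $c_n>0$ depends only on $n$.*

In the two corollaries, $n\ge2$ is an integer, $\alpha D\ge6$, and $\kappa=\ln\beta/\ln(1/\gamma)$.

**Corollary 1** *Let $\beta\ge1$. As $\epsilon\to0$, with constants depending only on $n$, $\beta$ and $\gamma$,*

$$
B^*(\epsilon)\asymp|\mathbb A|(\alpha D)^n\times
\begin{cases}
\epsilon^{-n},&\gamma\beta<1,\\
\big(\epsilon^{-1}\ln(1/\epsilon)\big)^n,&\gamma\beta=1,\\
\epsilon^{-n\kappa},&\gamma\beta>1.
\end{cases}
$$

**Corollary 2** *Let $\beta>1$. There are $c,C>0$ and $\gamma_0<1$, depending only on $n$ and $\beta$, such that for all $\gamma\ge\gamma_0$ and all $\epsilon\le H/2$,*

$$
c\ \le\ \frac{B^*(\epsilon)}{|\mathbb A|(\alpha D)^n(H/\epsilon)^{n\kappa}}\ \le\ C\,H^{1+\frac1{n+1}}.
$$

### Discussion

We compare these results with (1) on a cube, where $|\Phi_\epsilon|$ is at least of order $(D/\Delta_\epsilon)^n$.

Suppose first that $\gamma\beta<1$. Then $G(z)\le\alpha zH/(1-\gamma\beta)$, so

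$$
\delta(\epsilon/2)\ge\frac{(1-\gamma)(1-\gamma\beta)\epsilon}{4\alpha}.
$$

The right side is exactly the $\Delta_\epsilon$ of Bernstein and Shimkin (2010, Lemma 5). With $\eta=1$, the leading term of Theorem 1 therefore replaces their multiplier $(\mathcal N+1)H\ln(2H/\epsilon)$ by $O(1+(H/|\mathbb A|)^{1/(n+1)})$. For $\beta=1$, $|\mathbb A|\ge H$ and small $\epsilon$, the bound is $O(|\mathbb A|(\alpha DH^2/\epsilon)^n)$. Theorem 3 matches this up to $(1+\ln H)^n$.

Suppose next that $\gamma\beta>1$. The threshold in their Lemma 5 satisfies

$$
\Delta_\epsilon\le\frac{H}{2\alpha}\Big(\frac{\epsilon}{4H^2}\Big)^\kappa .
$$

Their bound thus exceeds the rate in Corollary 2 by a factor of order at least $H^{n(\kappa-1)}$. For fixed $\beta>1$ we have $\kappa\asymp H$, so this factor is superexponential in the horizon. In the remaining case $\gamma\beta=1$, they give no explicit rate.

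The condition $\beta\ge1$ cannot be dropped from Corollary 1. If $\beta<1$, then for every $k$ the reachable states are covered by $2|\mathbb A|^k$ sets of diameter at most $\beta^kD$. When $|\mathbb A|\beta^n<1$, Assumption 2 then holds with a smaller exponent and another $D$, and Theorem 1 gives $o(\epsilon^{-n})$.

## 6 Analysis of the RNL algorithm

We first prove Lemmas 1–3. We then bound the one-step errors along the trajectory and the decreases of $U_t$ that the agent experiences. Finally, we count mistakes separately at each order of magnitude.

### 6.1 The slope

*Proof of Lemma 1* Let $T\in\{1,2,\dots,\infty\}$ be the number of indices $k\ge0$ with $2\alpha\delta S_k<1$. For $e\ge2\delta$, the terms of $\Psi(e)$ with $k\ge T$ are constant. Hence $\Psi$ is Lipschitz on $[2\delta,\infty)$ with constant

$$
L_0=\alpha\sum_{k<T}(\gamma\beta)^k\ge\alpha.
$$

For every $k$,

$$
\min\{1,2\alpha\delta S_k\}\ge2\alpha\delta\sum_{j\le k,\ j<T}\beta^j.
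$$

Multiplying by $\gamma^k$ and summing over $k$ gives $E\ge2\delta HL_0$. Thus $L\ge L_0$. □

### 6.2 The value estimate

*Proof of Lemma 2* The operator $\mathcal T_t$ is monotone, maps $[0,H]^{\mathcal D_t}$ into itself, and is a $\gamma$-contraction in the maximum norm. It therefore has a unique fixed point. The range and the Lipschitz constant of $U_t$ follow from its definition.

If $t$ is not an update time, then $U_{t+1}=U_t$. Otherwise, extend $q^t$ to a vector $\bar q$ whose new coordinate is $H$. Adding a sample can only lower the minima in $F$, so $\mathcal T_{t+1}\bar q\le\bar q$. Iterating gives $q^{t+1}\le\bar q$, and hence $U_{t+1}\le U_t$. □

*Proof of Lemma 3* Consider the vectors $q\in[0,H]^{\mathcal D_t}$ that satisfy

$$
q_i\ge Q(y,a_i)-\Psi\big(d(x_i,y)+\delta\big)\qquad\text{for all }i\in\mathcal D_t,\ y\in\mathbb X. \tag{4}
$$

They form a closed set that contains $q\equiv H$. We show that $\mathcal T_t$ preserves this set, which implies that $q^t$ satisfies (4).

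Fix $i$ and $y$, and put $e=d(x_i,y)+\delta$ and $y'=f(y,a_i)$. By Assumption 1 and $r\le1$,

$$
(r_i-\alpha\delta)_+\ge r(y,a_i)-\min\{1,\alpha e\}. \tag{5}
$$

Let $a$ be optimal at $y'$. Take any $j\in\mathcal D_t$ with $a_j=a$, and put $u=(d(x_{i+1},x_j)-(1+\beta)\delta)_+$. Then

$$
d(x_j,y')+\delta\le u+(1+\beta)\delta+\beta d(x_i,y)+\delta=\beta e+2\delta+u.
$$

By (4) and Lemma 1,

$$
q_j+Lu\ge V(y')-\Psi(\beta e+2\delta+u)+Lu\ge V(y')-\Psi(\beta e+2\delta).
$$

The last expression is at most $H$, so it is a lower bound on $F_{(1+\beta)\delta}[q](x_{i+1},a)$. Together with (5) and (3), this gives $(\mathcal T_tq)_i\ge Q(y,a_i)-\Psi(e)$, as required.

Now fix $x$ and $j\in\mathcal D_t$, and put $u=(d(x,x_j)-\delta)_+$. Since $d(x,x_j)+\delta\le2\delta+u$,

$$
q_j^t+Lu\ge Q(x,a_j)-\Psi(2\delta)=Q(x,a_j)-E.
$$

Hence $U_t(x,a)\ge Q(x,a)-E$ for every $a$. □

### 6.3 One-step errors

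The next lemma shows that no error is incurred within distance $\delta$ of a sample. Put

$$
b_t=(2+\gamma\beta)L(\rho_t-\delta)_+.
$$

**Lemma 4** *For $t\ge t_0$, we have $U_t(x_t)\le r_t+\gamma U_t(x_{t+1})+b_t$.*

*Proof* Let $i$ attain the minimum that defines $\rho_t$, and put $u=(\rho_t-\delta)_+$. Since $a_t$ is greedy, $U_t(x_t)\le q_i^t+Lu$. Also $(r_i-\alpha\delta)_+\le r_t+\alpha u$.

From $d(x_{i+1},x_{t+1})\le\beta\delta+\beta u$ we get, for every $j$,

$$
\big(d(x_{i+1},x_j)-(1+\beta)\delta\big)_+\le\big(d(x_{t+1},x_j)-\delta\big)_++\beta u.
$$

The fixed point equation now gives $q_i^t\le r_t+\alpha u+\gamma U_t(x_{t+1})+\gamma\beta Lu$. The claim follows because $\alpha\le L$. □

**Lemma 5** *There are at most $|\mathbb A|N$ update times, and*

$$
\sum_{t\ge t_0}b_t\le\frac{(2+\gamma\beta)L\delta\,|\mathbb A|N}{n-1}.
$$

*Proof* Let $z\ge\delta$. Every sample with $\rho_t>z$ is stored. For a given action, the states of these samples are therefore more than $z$ apart. No such sample exists if $z\ge D$. Hence

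$$
\#\{t\ge t_0:\rho_t>z\}\le|\mathbb A|(D/z)^n.
$$

Taking $z=\delta$ proves the first claim. Integrating over $z\ge\delta$ proves the second. □

### 6.4 Decreases of the estimate

For $t\ge t_0$, define

$$
u_t=U_t(x_t)-J_t,\qquad \Delta_t=U_t(x_{t+1})-U_{t+1}(x_{t+1})\ge0.
$$

Lemmas 3 and 4 give

$$
V(x_t)-J_t\le E+u_t,\qquad u_t\le b_t+\Delta_t+\gamma u_{t+1}. \tag{6}
$$

The decrease $\Delta_t$ can be much larger than $b_t$, because the fixed point may use the new sample repeatedly. We bound the decreases in total, counting only those that occur while $u$ is small. For $\sigma>0$, let

$$
\Delta_t^\sigma=\min\{\Delta_t,2\sigma\}\,\mathbb I\{u_{t+1}\le2\sigma\}.
$$

**Lemma 6** *For all $\sigma,z>0$,*

$$
\sum_{t\ge t_0}\Delta_t^\sigma\le(4\sigma+E)P(z)+4Lz|\mathbb A|N.
$$

*Proof* Let $U_\infty$ be the estimate after the last update, and set

$$
O_t(x)=\min\{U_t(x)-U_\infty(x),\ 4\sigma+E\}.
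$$

These functions are nonnegative, $2L$-Lipschitz, and nonincreasing in $t$.

By Lemma 3, $U_\infty(x_{t+1})\ge J_{t+1}-E$. If $u_{t+1}\le2\sigma$, it follows that $U_{t+1}(x_{t+1})-U_\infty(x_{t+1})\le2\sigma+E$. This is at least $2\sigma$ below the truncation level. Consequently, in all cases,

$$
\Delta_t^\sigma\le O_t(x_{t+1})-O_{t+1}(x_{t+1}).
$$

Choose a maximal set $Y$ of visited states with pairwise distances greater than $z$. Then $|Y|\le P(z)$, and each $x_{t+1}$ lies within $z$ of some $y_t\in Y$. Therefore

$$
\Delta_t^\sigma\le O_t(y_t)-O_{t+1}(y_t)+4Lz.
$$

We sum this over the update times, since $\Delta_t^\sigma=0$ at all other times. The total decrease of $O_t$ at each point of $Y$ is at most $4\sigma+E$. Lemma 5 bounds the number of terms. □

### 6.5 Proof of Theorem 1

Fix $\sigma>0$, and let

$$
v_t=\min\{(u_t)_+,2\sigma\},\qquad I_t=\mathbb I\{\sigma<u_t\le2\sigma\},\qquad M(\sigma)=\sum_{t\ge t_0}I_t.
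$$

We claim that

$$
v_t-v_{t+1}+\frac\sigma HI_{t+1}\le b_t+\Delta_t^\sigma. \tag{7}
$$

If $u_{t+1}>2\sigma$, the left side is at most zero. Otherwise, (6) gives $v_t\le b_t+\Delta_t^\sigma+\gamma v_{t+1}$, and (7) follows from $v_{t+1}\ge\sigma I_{t+1}$.

After the last update, $u_t\le\gamma u_{t+1}$. Since $u_t$ is bounded, it follows that $u_t\le0$ and $v_t=0$ from then on. Summing (7), and using $v_{t_0}\ge\sigma I_{t_0}$, we obtain

$$
\frac\sigma HM(\sigma)\le\sum_{t\ge t_0}(b_t+\Delta_t^\sigma).
$$

Now take $\sigma=\sigma_j=2^j\eta E$ for an integer $j\ge0$, and apply Lemmas 5 and 6 with $z=\zeta\delta$. We have $HL\delta=E/2$, $P(z)\le1+N\zeta^{-n}$ and $4+E/\sigma_j\le5/\eta$. Hence

$$
\eta M(\sigma_j)\le\frac{(2+\gamma\beta)|\mathbb A|N}{2^{j+1}(n-1)}+5H+5HN\zeta^{-n}+2^{1-j}\zeta|\mathbb A|N.
$$

Choose $\zeta=(2^jH/|\mathbb A|)^{1/(n+1)}$. The last two terms then add up to

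$$
7|\mathbb A|N\,(H/|\mathbb A|)^{1/(n+1)}\,2^{-jn/(n+1)}.
$$

Since $\epsilon=(1+\eta)E$, a mistake at a time $t\ge t_0$ implies $\eta E<u_t\le H$, by (6). It is therefore counted in $M(\sigma_j)$ for some $0\le j<\lceil\log_2(H/(\eta E))\rceil$. There are at most $\log_2(4H/(\eta\epsilon))$ such indices.

Sum over these indices, using $7\sum_{j\ge0}2^{-j/2}<24$, and add the $|\mathbb A|$ initial steps. This gives the stated bound. □

## 7 Analysis of the lower bounds

Both constructions force the agent around a cycle of independent guessing problems, as in the finite-state lower bound of Strehl et al. (2009). The difficulty is to do this without violating the prescribed Lipschitz constant.

### 7.1 Guessing independent keys

Let $\theta_i$, for $i$ in a finite set, be independent and uniform on a finite set $\Theta$. A deterministic procedure adaptively asks questions of the form "is $\theta_i=c$?". For each $i$, order $\Theta$ by the time at which each value is first asked about for that $i$. Values never asked about come last, in a fixed order. Let $\tau_i$ be the position of $\theta_i$ in this order.

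**Lemma 7** *The $\tau_i$ are independent and uniform on $\{1,\dots,|\Theta|\}$.*

*Proof* The answer to a question is positive exactly when $c$ is the $\tau_i$-th distinct value asked about for $i$. Thus $\tau$ determines the whole run, hence all the orders, and hence $\theta$. So $\theta\mapsto\tau$ is an injection between finite sets of equal size, and therefore a bijection. □

We apply the lemma after fixing the algorithm's random seed. An event that has probability at least $1/2$ over the keys and the seed also has probability at least $1/2$ for some fixed choice of keys.

### 7.2 Proof of Theorem 2

As in Maran et al. (2024), expansion amplifies a small hidden displacement. We place this mechanism on a loop around a square, so that it can be repeated along one trajectory. A correct guess shortens the wait for the rewarding part of the loop.

**Parameters.** Write $\delta=\delta(\epsilon)$. Multiply all lengths by $6/D$, so that $\mathbb X=[-\frac12,\frac32]^n$. The reward constant becomes $\bar\alpha=\alpha D/6\ge1$, and $\delta$ becomes $\bar\delta=6\delta/D$.

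Put $\mu=(\beta-1)/(5\beta)<1/5$. Then

$$
1/\beta=1-5\mu,\qquad \beta(1-\mu)\ge1+4\mu,\qquad c_\beta=\mu^2/(3\beta^2). \tag{8}
$$

Let $s=\beta^{-T-1}$ be the smallest integer power of $\beta$ that is at least $\bar\delta/(2\mu)$. Then $s<3\beta\delta/(\mu D)$. The hypothesis $\delta\le c_\beta D$ gives $\beta^{-T}=\beta s\le\mu$.

Let $\mathcal G$ be a grid of spacing $s$, with $\lfloor\mu/s\rfloor+1$ points per side, in the box

$$
[1-\mu,1]\times[-2\mu,-\mu]\times[-\mu,0]^{n-2}.
$$

Then $|\mathcal G|\ge(\mu/s)^n\ge(c_\beta D/\delta)^n$. Order $\mathcal G$ cyclically, and let $p^+$ be the successor of $p$. Each $p\in\mathcal G$ has an independent uniform key $\theta_p\in\mathbb A$.

**Transitions.** Let $R(x)=(1-x_2,x_1,x_3,\dots,x_n)$, where subscripts now denote coordinates. This map is an isometry of order four, and $R(0)=e_1=(1,0,\dots,0)$.

Fix a large integer $K\ge T$. For $i=0,1,2,3$, *arm $i$* consists of the points

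$$
R^i(\beta^{-k}p),\qquad p\in\mathcal G,\quad 0\le k\le K.
$$

Points with $k=0$ are called *tips*. All arms lie in $[-2\mu,1+2\mu]^n\subset\mathbb X$. On the arms, define $f$ as follows.

1. For $k\ge1$, every action takes $R^i(\beta^{-k}p)$ to $R^i(\beta^{-k+1}p)$.
2. For $i=0,1,2$, every action takes the tip $R^i(p)$ to $R^{i+1}(\beta^{-K}p)$.
3. At the tip $R^3(p)$, action $\theta_p$ leads to $\beta^{-T}p^+$, and every other action leads to $\beta^{-K}p^+$.

The initial state is any point of an arm.

**Lemma 8** *The listed points are distinct, and each tip is at distance at least $s$ from every other listed point. For each $a$, the map $f(\cdot,a)$ is $\beta$-Lipschitz on the union of the arms.*

*Proof* By (8), the intervals $\beta^{-k}[1-\mu,1]$ are disjoint, and a tip is at least $4\mu$ from every non-tip of its own arm. For $x,y$ in arm 0, comparison of second coordinates gives

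$$
\|x-R(y)\|\ge y_1-x_2>0,\qquad \|x-R^2(y)\|>1. \tag{9}
$$

The first bound is at least $\mu\ge s$ if either point is a tip. This proves the first two claims.

By (8), any pair at distance at least $1-\mu$ satisfies the Lipschitz inequality. This settles pairs in opposite arms. For the other pairs, we may rotate and assume that they lie in arm 0, or in arms 0 and 1. After the rotation, every tip of arm 0 is mapped to some $R(w)$, where $w$ is in arm 0 and $\|w\|\le\beta^{-T}\le\mu$.

Suppose that both points are in arm 0.

- If neither is a tip, their distance is multiplied by exactly $\beta$.
- If both are tips, their distance is at least $s$. Their images are at most $\beta^{-T}=\beta s$ apart, because each coordinate has a fixed sign on arm 0.
- If $p$ is a tip and $y$ is not, then
$$
\|R(w)-\beta y\|\le\mu+\|e_1-\beta y\|\le1+3\mu-\beta y_1\le\beta(1-\mu-y_1)\le\beta\|p-y\|.
$$

Now consider $x$ and $R(y)$, with $x,y$ in arm 0.

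- If $y$ is a tip, their distance is at least $1-\mu$, by (9).
- If only $x$ is a tip, then $\|y\|=y_1$ and $-x_2\ge\mu$ give
$$
\|R(w)-R(\beta y)\|\le\mu+\beta y_1\le\beta(y_1-x_2)\le\beta\|x-R(y)\|.
$$
- If neither is a tip, the differences in coordinates $2,\dots,n$ are multiplied by $\beta$. In the first coordinate, $\beta x_1\le1$ and $y_2<0$ give
$$
0\le1-\beta x_1-\beta y_2\le\beta(1-x_1-y_2).
$$

This covers all pairs. □

**Rewards.** On the arms, set $r(x,a)=\min\{1,\bar\alpha(x_1)_+\}$. This equals $1$ on arm 1 and $0$ on arm 3. Then raise each value $r(R^3(p),\theta_p)$ to $\min\{1,\bar\alpha s\}$. The result is still $\bar\alpha$-Lipschitz, because rewards are nonnegative and tips are at distance at least $s$ from all other points.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane 1934). Apply this to $r(\cdot,a)$ and to each coordinate of $f(\cdot,a)$, and clip the extensions to their required ranges. In the maximum norm, this yields an MDP on $\mathbb X$ that satisfies Assumption 1. Its trajectory never leaves the arms.

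**The cost of a wrong guess.** Suppose that $\theta_p$ is played at $R^3(p)$. For $1\le k\le T+1$, the state $k$ steps later is $s\beta^kp^+$, whose first coordinate is at least $\frac45s\beta^k$. The next $K+1$ states lie on arm 1. Hence

$$
V(R^3(p))\ge\sum_{k=0}^{K}\gamma^k\min\{1,\tfrac45\bar\alpha s\beta^k\}.
$$

By the choice of $s$,

$$
\tfrac45\bar\alpha s\beta^k\ge2\alpha\delta\,\frac{\beta^{k+1}}{\beta-1}>2\alpha\delta S_k.
$$

Since $2\alpha\delta<1$, the term with $k=0$ strictly exceeds the corresponding term of $G(2\delta)$. As $K\to\infty$, the sum therefore tends to a limit strictly greater than $G(2\delta)=\epsilon$.

On the other hand, for $a\ne\theta_p$,

$$
Q(R^3(p),a)\le\sum_{k\ge1}\gamma^k\min\{1,\bar\alpha\beta^{k-1-K}\},
$$

which tends to zero as $K\to\infty$. Fix $K$ large enough that every wrong guess is an action mistake.

**Counting.** Whatever the agent does, it visits every tip of arm 3 infinitely often. Its observations depend on the keys only through the correctness of its guesses. In the notation of Lemma 7, it guesses wrongly at $R^3(p)$ at least $\tau_p-1$ times.

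The sum $\sum_p(\tau_p-1)$ is symmetrically distributed about $|\mathcal G|(|\mathbb A|-1)/2$, which is at least $|\mathcal G||\mathbb A|/4$. This proves the theorem. □

### 7.3 Proof of Theorem 3

Without expansion, many small hidden gains must accumulate. Belomestny (2026) records actions in the state and accumulates small increments for a simulator lower bound. We use these two devices with independent keys along a forced cycle.

Put $K=\lceil n\log_2H\rceil$ and $B=\lfloor H/(6K)\rfloor$.

If $B<12K$, then $H$ is bounded in terms of $n$, and a simple example suffices. Take a forced cycle of $m=\lfloor(\alpha D/(2\epsilon))^n\rfloor$ states at mutual distance $2\epsilon/\alpha$. At each state, one uniformly chosen action earns $2\epsilon$ and the others earn zero. Both assumptions hold for small $\epsilon$. The counting argument of Sect. 7.2 gives at least $m|\mathbb A|/4$ mistakes with probability at least $1/2$.

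From now on assume $B\ge12K$, and set

$$
g=\frac{8\epsilon}{\alpha B^2K},\qquad w=g(B+2)\le gH.
$$

**The MDP.** A clock advances cyclically through $m$ *segments*. Each segment has $3B$ *blocks*, and each block has $K$ steps. The period is $\Pi=3mBK$, and $m$ is the largest integer such that

$$
5\Pi\le\big(D/(2gH)\big)^n. \tag{10}
$$

For small $\epsilon$ we have $m\ge1$ and $\alpha gB\le1$.

A state is a triple $(c,y,\ell)$. Here $c$ is the clock value, $\ell\in\{0,\dots,B\}$ is the *level*, and $y$ is a binary word whose length is the position $k\in\{0,\dots,K-1\}$ of $c$ in its block. States with different clock values are at distance $w$. For equal clock values, the distance is

$$
g\big(|\ell-\ell'|+2\,\mathbb I\{y\ne y'\}\big)\le w.
$$

This defines a metric. The reward is $\alpha g\ell$, which is $\alpha$-Lipschitz. The initial state is the start of a segment, at level zero.

Fix a surjection $\mathrm{bit}:\mathbb A\to\{0,1\}$. Each block has an independent uniform key $(y^*,a^*)$ in $\Theta=\{0,1\}^{K-1}\times\mathbb A$. An action $a$ has the following effect.

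1. If $k<K-1$, then $\mathrm{bit}(a)$ is appended to $y$. The level is unchanged if $\mathrm{bit}(a)=y^*_{k+1}$, and otherwise becomes $\min\{\ell,K\}$.
2. If $k=K-1$, the level becomes $\min\{\ell+1,B\}$ when $(y,a)$ is the key, and $(\ell-1)_+$ otherwise. The word is then erased.
3. At the end of a segment, the level is instead reset to zero.

**The assumptions.** The dynamics are 1-Lipschitz. States with different clock values already have the maximal distance $w$. For equal clock values, rule 1 applies the same 1-Lipschitz map to both levels and preserves $\mathbb I\{y\ne y'\}$. Rule 2 can increase the difference of levels only when $y\ne y'$, and then by at most two, which is offset by erasing the words. Rule 3 merges the two states.

In a reachable state with $\ell>K$, the word $y$ must be a prefix of $y^*$. Each block therefore has at most $(K+1)2^K+KB\le5KH^n$ reachable states. For $z<2g$, (10) gives

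$$
P(z)\le5\Pi H^n\le(D/z)^n.
$$

For $2g\le z<w$, two states with the same clock value and at distance greater than $z$ have levels that differ by more than $z/(3g)$. Hence

$$
P(z)\le\Pi(1+3Bg/z)\le4\Pi(gH/z)^n\le(D/z)^n.
$$

Finally, $P(z)=1$ for $z\ge w$. Thus Assumption 2 holds.

**The agent's level stays low.** Call a segment *hard* if the level never exceeds $K$ during the first $|\Theta|/4$ passes through it. We show that each segment is hard with probability at least $3/4$.

Fix the seed and the keys of all other segments. Consider a modified MDP in which, within this segment, rule 1 never changes the level. In the modified MDP, the keys of the segment affect the run only through one question per block per pass. By Lemma 7, the variables

$$
\xi_b=\begin{cases}+1,&\tau_b\le|\Theta|/4,\\-1,&\text{otherwise},\end{cases}
$$

indexed by the blocks of the segment, are independent and equal $+1$ with probability $1/4$.

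During the first $|\Theta|/4$ passes, the key of block $b$ can be entered only if $\xi_b=1$. So the level can exceed $K$ only if $\sum_b\xi_b\ge K+1$ over some interval of blocks.

Since $\mathbb E\,3^{\xi_b}=1$, the products of the variables $3^{\xi_b}$ from a fixed starting block form a nonnegative martingale of mean one. The maximal inequality and a union bound over starting blocks show that such an interval exists with probability at most

$$
3B\cdot3^{-K-1}\le B/H\le1/4.
$$

While the level in this segment is at most $K$, the modification has no effect and the two runs coincide. This proves the claim. By Markov's inequality, at least $m/2$ segments are hard with probability at least $1/2$.

**Counting.** Let $t$ lie in the first $B$ blocks of one of the first $|\Theta|/4$ passes through a hard segment. From $x_t$, an informed controller can finish the current block and then enter every key. It holds level $B$ throughout the last $B$ blocks. At the end of the segment it reaches the same state as the agent, and it can copy the agent's actions from then on.

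Since $\gamma^{3BK}\ge1-3BK/H\ge1/2$ and $B\ge12K$,

$$
V(x_t)-J_t\ge\alpha g\big(\tfrac12B^2K-3BK^2\big)\ge\tfrac14\alpha gB^2K=2\epsilon.
$$

With probability at least $1/2$, the number of such times is at least

$$
\frac m2\cdot BK\cdot\frac{|\Theta|}4=\frac{\Pi|\Theta|}{24}\ge\frac{\Pi|\mathbb A|H^n}{48}.
$$

Maximality of $m$ gives $\Pi\ge\frac1{10}(D/(2gH))^n$, and we also have $B\ge H/(12K)$. Therefore

$$
\mathrm{PMC}(\epsilon)\ge\frac{|\mathbb A|}{480}\Big(\frac{\alpha DH^2}{2304\,K\epsilon}\Big)^n.
$$

Since $K\le2n(1+\ln H)$, the theorem follows. □

### 7.4 Proofs of the corollaries

For $\beta>1$, let $W(y)=\sum_{k\ge0}\gamma^k\min\{1,y\beta^k\}$. Then

$$
W(\alpha z)\le G(z)\le W\Big(\frac{\alpha\beta z}{\beta-1}\Big). \tag{11}
$$

For $0<y\le1$ and $T=\lceil\log_\beta(1/y)\rceil$,

$$
W(y)=y\sum_{k<T}(\gamma\beta)^k+H\gamma^T,\qquad \gamma y^{1/\kappa}\le\gamma^T\le y^{1/\kappa}.
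$$

As $y\to0$, we thus have $W(y)\asymp y$ if $\gamma\beta<1$, and $W(y)\asymp y\ln(1/y)$ if $\gamma\beta=1$. If $\gamma\beta>1$, the inequality $y\beta^T\le\beta$ gives

$$
\gamma Hy^{1/\kappa}\le W(y)\le\Big(H+\frac{\beta}{\gamma\beta-1}\Big)y^{1/\kappa}. \tag{12}
$$

The upper bound in (12) also holds for $y>1$, since $W\le H$.

*Proof of Corollary 1* For $\beta>1$, these estimates show that $\alpha\delta(\epsilon)$ is of order $\epsilon$, $\epsilon/\ln(1/\epsilon)$ or $\epsilon^\kappa$ in the three cases. Apply Theorem 1 with $\eta=1$, and Theorem 2. For $\beta=1$, we have $\delta(\epsilon/2)\ge\epsilon/(4\alpha H^2)$, and we apply Theorems 1 and 3. □

*Proof of Corollary 2* Take $\gamma_0\ge\beta^{-1/2}$. Then $\kappa\ge2$, and $\beta/(\gamma\beta-1)$ is bounded in terms of $\beta$. Also $(H-1)\ln\beta\le\kappa\le H\ln\beta$. Raising (11) and (12) to the power $\kappa$ gives

$$
\alpha\delta(\epsilon)\asymp(\epsilon/H)^\kappa\qquad\text{for all }0<\epsilon<H,
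$$

with constants depending only on $\beta$.

If $\epsilon\le H/2$ and $\gamma_0$ is close enough to one, then $\delta(\epsilon)\le c_\beta D$. Theorem 2 gives the lower bound.

For the upper bound, apply Theorem 1 with $\eta=1/\kappa$. Since $(1+1/\kappa)^\kappa\le e$, we have $N\asymp(\alpha D)^n(H/\epsilon)^{n\kappa}$. The leading term is $O(H^{1+1/(n+1)}|\mathbb A|N)$. The remaining terms are $O(|\mathbb A|N)$, because $H/\epsilon\ge2$ and $\kappa\asymp H$. □

## 8 Conclusion

For $n\ge2$ and $\beta\ge1$, we determined the exact order of the minimax mistake bound in the accuracy, the number of actions and the scale $\alpha D$. This includes the critical case $\gamma\beta=1$. A nearest-neighbor algorithm that solves only finite fixed point equations attains this order, and it also improves the horizon dependence of (1).

The dependence on the horizon is not completely settled, and some parameter ranges remain open.

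- For fixed $\beta>1$, the bounds differ by a factor $H^{1+1/(n+1)}$ in a quantity that is exponential in $H$.
- For $\beta=1$, they differ by logarithms of $H$ and, when $|\mathbb A|<H$, by $(H/|\mathbb A|)^{1/(n+1)}$.
- Theorem 3 uses a specially constructed metric and the fact that Assumption 2 constrains only reachable states. For $\beta=1$ on a normed cube, the horizon dependence may be smaller.
- We have not determined the minimax rate for $\beta<1$ or for $n=1$.
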